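\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}

\title{Symmetric Linear Dynamical Systems are Learnable from\\ Few Observations Exactly Down to Error $(\rho-1/\rho)_+$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the symmetric matrix of an $N$-dimensional stochastic linear system, sparse or dense, can be recovered entrywise from one trajectory of length $T=\mathcal O(\log N)$. If the spectral radius is at most one, error $\epsilon$ is reached with $\mathcal O(\epsilon^{-2}\log N)$ observations and no stability margin. If it is at most $\rho\ge1$, the minimax error is $\rho-1/\rho+\Theta(\sqrt{\log N/T})$ throughout the range $\log N\lesssim T\lesssim\sqrt{N\log N}$. For $\rho>1$, the sample complexity jumps from $\Theta(\log N)$ to $\Theta(\sqrt{N\log N})$ when the target error reaches $\rho-1/\rho$.
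\end{abstract}

\section{Introduction}

Many networks have far more nodes than the number of time steps for which they can be watched. A basic model for this situation is
\begin{equation}\label{eq:model}
x_t=Ax_{t-1}+\xi_{t-1},\qquad x_0=0,
\end{equation}
with $A\in\mathbb R^{N\times N}$ symmetric and independent noise vectors $\xi_t\sim\mathcal N(0,\sigma^2I)$. Given $x_1,\dots,x_T$, one wants an estimate of $A$ that is accurate in the norm $\|M\|_{\max}=\max_{i,j}|M_{ij}|$.

Vu, Lokhov and Vuffray \cite{VLV} showed that a logarithmic number of steps can suffice without any sparsity. For spectral radius $\rho<1$, their main theorem estimates $\sigma^2A^m$ within $\sigma^2\epsilon$, with probability $1-\delta$, provided
\begin{equation}\label{eq:old}
T\ge\max\Big\{\frac{64(1+2\sqrt L)^2}{\epsilon^2(1-\rho)^4},\ 2(m+2)\Big\},\qquad L:=\log\frac{2N^2}{\delta}.
\end{equation}
This requirement diverges as $\rho\to1$, and they left the marginally stable case open.

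We settle the question for every spectral radius. For $\rho\le1$ and fixed $m$, the factor $(1-\rho)^{-4}$ can be removed altogether. Our main result concerns explosive systems, whose state grows like $\rho^t$. There, $\mathcal O(\log N)$ observations give a fixed error $\epsilon$ \emph{if and only if} $\epsilon>\rho-1/\rho$. We also find the rate at which this threshold is approached, and the trajectory length needed to cross it.

\section{Related Work}

The closest work is \cite{VLV}. We know of no later improvement of \eqref{eq:old} for general symmetric matrices. Its estimator subtracts two lagged covariances. The difference of lags one and three was used earlier by Chen, Wang and Shen \cite{CWS}, who proved consistency. Tyloo, Delabays and Jacquod \cite{TDJ} recovered symmetric couplings in continuous time from correlations of velocities. Our first estimator combines these ideas. As in \cite{VLV}, we analyze each entry as a Gaussian quadratic form.

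Logarithmic sample complexity for sparse stable systems was obtained in \cite{BIM} under an incoherence condition. Least squares has been analyzed for marginally stable and explosive systems \cite{SMT,FTM,SR}, but it needs $T\ge N$. Recent work treats structural constraints with missing data \cite{RTW} and heavy-tailed noise \cite{YS}.

Nielsen \cite{Nie} and Phillips and Magdalinos \cite{PM} showed that least squares is inconsistent when an explosive eigenvalue has geometric multiplicity above one. It is also classical that the autoregressive roots $a$ and $1/a$ give proportional spectral densities \cite{BD}. Our lower bound turns this reflection into a sharp obstruction for all estimators. The matching upper bound adapts the classical tapered periodogram. To cross the threshold we multiply independent covariance estimates, an idea used with sublinear samples by Kong and Valiant \cite{KV}.

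\section{Methods and Results}

\subsection{Learning fully observed systems}

Let $\cA_\rho$ be the set of symmetric $N\times N$ matrices of spectral radius at most $\rho$. Throughout, $\delta\in(0,1)$ and $L$ is as in \eqref{eq:old}.

We begin with $\rho\le1$. Put $x_t=0$ for $t\le0$ and $d_t=x_t-x_{t-2}$. Unlike the states, these differences have uniformly bounded covariance. For an integer $m\ge0$, define
\begin{equation}\label{eq:est1}
\hat S_m=\frac1{2T}\sum_{\substack{1\le s,t\le T\\ s-t\in\Lambda_m}}d_sd_t^\top,\qquad \Lambda_m=\{-m,-m+2,\dots,m\}.
\end{equation}

\begin{theorem}\label{thm:stable}
\textbf{(No Stability Margin):} Let $A\in\cA_\rho$ with $\rho\le1$, and let $\tau=\min\{m+1,(1-\rho)^{-1}\}$. If $0<\epsilon\le1$ and $T\ge64\tau L/\epsilon^2$, then $\|\hat S_m-\sigma^2A^m\|_{\max}\le\sigma^2\epsilon$ with probability at least $1-\delta$.

Conversely, let $m\ge1$, $N\ge16$ and $\epsilon\le1/12$. Any estimator that has this accuracy with probability at least $3/4$ for every $A\in\cA_1$ needs $T\ge m\log N/(72\epsilon^2)$.
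\end{theorem}

The sufficient length is smaller than \eqref{eq:old} for every $m$ and $\rho$.

For $\rho>1$, differencing does not remove the growth, and we use long filters instead. For a complex polynomial $P(z)=\sum_{t=0}^Tc_tz^t$, write $x[P]=\sum_tc_tx_t$. Our estimator is
\begin{equation}\label{eq:est2}
\hat S_W=\frac1k\sum_jW(\theta_j)\,\mathrm{Re}\big(x[P_j]\,x[P_j]^*\big),\qquad\theta_j=\frac{\pi j}k,
\end{equation}
where $k$ is proportional to $T$. On the unit circle, $P_j$ is concentrated near $e^{i\theta_j}$. On the real interval $[-\rho,\rho]$ it is exponentially small, so it suppresses all explosive modes without locating them. We will see that $\E\hat S_W$ is close to $\sigma^2F_W(A)$, where
\begin{equation}\label{eq:F}
F_W(a)=\frac1\pi\int_0^\pi W(\theta)g_a(\theta)\,d\theta,\qquad g_a(\theta)=\frac{\sin^2\theta}{|e^{i\theta}-a|^2}\in[0,1].
\end{equation}
Every weight satisfies $F_W(1/a)=a^2F_W(a)$, so we cannot have $F_W(a)=a$ on all of $[-\rho,\rho]$. We choose $W$ to make the discrepancy as small as possible.

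\begin{theorem}\label{thm:upper}
\textbf{(Finite-Sample Analysis without Stability):} For every $R\ge2$ there is a constant $C$ with the following property. Given $1\le\rho\le R$ and $T$, there is a symmetric $T\times T$ matrix $Q$, depending only on $R,\rho,T$, such that $\hat S=\sum_{s,t}Q_{st}x_sx_t^\top$ satisfies
\[
\|\sigma^{-2}\hat S-A\|_{\max}\le\rho-\frac1\rho+C\sqrt{\frac LT}
\]
with probability at least $1-\delta$, whenever $A\in\cA_\rho$ and $T\ge L$.
\end{theorem}

Both terms are necessary, whatever estimator is used.

\begin{theorem}\label{thm:lower}
\textbf{(Matching Lower Bound):} For every $R\ge2$ there are $c>0$ and $N_0$ with the following property. Let $\sigma=1$, $1\le\rho\le R$, $N\ge N_0$ and $1\le T\le c\sqrt{N\log N}$. For every estimator $\hat A$ there is $A\in\cA_\rho$ such that, with probability at least $3/4$,
\[
\|\hat A-A\|_{\max}\ge\rho-\frac1\rho+c\min\Big\{1,\sqrt{\frac{\log N}T}\Big\}.
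\]
\end{theorem}

The constants in these two theorems are uniform as $\rho\downarrow1$. The range of $T$ in the lower bound is also optimal.

\begin{theorem}\label{thm:cross}
\textbf{(Crossing the Threshold):} Let $\sigma=1$. For every $\rho>1$ there are $\epsilon_\rho<\rho-1/\rho$, $C_\rho$ and $N_\rho$ with the following property. If $N\ge N_\rho$ and $T\ge C_\rho\sqrt{N\log N}$, then some estimator satisfies $\|\hat A-A\|_{\max}\le\epsilon_\rho$ with probability at least $3/4$ for every $A\in\cA_\rho$.
\end{theorem}

Thus the sample complexity over $\cA_\rho$ is $\Theta(\sqrt{N\log N})$ for every $\epsilon\in[\epsilon_\rho,\rho-1/\rho]$.

\subsection{Learning partially observed systems}

Suppose that only $n_o$ coordinates are recorded. Split $A$ into observed and hidden blocks $A_{oo},A_{oh},A_{ho},A_{hh}$. Entry $(i,j)$ of \eqref{eq:est1} or \eqref{eq:est2} uses only coordinates $i$ and $j$, so the observed block of each estimator remains available.

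\begin{corollary}\label{cor}
\textbf{(Hidden Coordinates):} The upper bounds of Theorems~\ref{thm:stable} and~\ref{thm:upper} hold for the observed block, with $n_o$ in place of $N$ in $L$. Moreover, if $A\in\cA_1$ and $0<\epsilon\le1$, then $A_{oo}$, $A_{oh}A_{ho}$ and $A_{oh}A_{hh}A_{ho}$ can be estimated within $\epsilon$ in spectral norm, with probability $1-\delta$, from $\mathcal O(\epsilon^{-2}(n_o+\log(1/\delta)))$ observations.
\end{corollary}

For the last two matrices, the entrywise bounds of \cite{VLV} require order $N^2\log N$ and $N^4\log N$ observations, as well as a stability margin.

\section{Analysis}

Theorem~\ref{thm:stable} follows from a direct computation, which we give first. The auxiliary lemmas then construct the weight and the filters in \eqref{eq:est2}, and bound a Wishart likelihood ratio. The other results are derived from them.

\medskip
\noindent\textit{Notation.} By scaling we take $\sigma=1$. We write $|\cdot|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. For functions on the unit circle, $\|\cdot\|$ is the $L^2(d\theta/2\pi)$ norm. Constants $C,c>0$ depend only on $R$ and may change between lines.

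We use two standard facts. First, in an orthonormal eigenbasis of $A$, the trajectory splits into independent scalar \emph{modes}, one for each eigenvalue $a$. So if $\hat S=\sum Q_{st}x_sx_t^\top$ has mean $f(a)$ on a single mode, then $\E\hat S=f(A)$. Also, for a unit vector $u$, the covariance of $(u^\top x_t)_t$ is a convex combination of the covariances of the modes.

Second, let $g$ be a standard Gaussian vector and let $B$ be symmetric, with $\|B\|_F\le\alpha$ and $\|B\|_2\le\beta$. Diagonalizing $B$ gives $\log\E e^{s(g^\top Bg-\Tr B)}\le s^2\alpha^2/(1-2|s|\beta)$ for $2|s|\beta<1$. Chernoff's method, as in \cite{LM}, then yields
\begin{equation}\label{eq:quad}
\mathbb P\big(|g^\top Bg-\Tr B|>2\alpha\sqrt y+2\beta y\big)\le2e^{-y}.
\end{equation}
Suppose $\hat S$ is symmetric and $u^\top\hat Su$ has such a representation for every unit $u$. Applying \eqref{eq:quad} to the $N^2$ vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$, $i<j$, and polarizing, we obtain
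\begin{equation}\label{eq:max}
\|\hat S-\E\hat S\|_{\max}\le2\alpha\sqrt L+2\beta L\quad\text{with probability at least }1-\delta.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:stable}}

\begin{proof}
\emph{Bias.} On a mode $a\in[-1,1]$ we have $d_t=\sum_{j<t}c_j\xi_{t-1-j}$, where $c_0=1$, $c_1=a$ and $c_j=(a^2-1)a^{j-2}$ for $j\ge2$. The sums $\gamma_l=\sum_{j\ge0}c_jc_{j+l}$ are
\[
\gamma_0=2,\qquad\gamma_1=a,\qquad\gamma_l=a^l-a^{l-2}\quad(l\ge2).
\]
Hence $\frac12\sum_{l\in\Lambda_m}\gamma_{|l|}=a^m$. The mean of \eqref{eq:est1} is $f(a)=\frac1{2T}\sum_{l\in\Lambda_m}\sum_j(T-j-|l|)_+c_jc_{j+|l|}$, so
\[
2T|f(a)-a^m|\le\sum_{l\in\Lambda_m}\sum_{j\ge0}(j+|l|)\,|c_jc_{j+|l|}|.
\]
Summing geometric series gives $\sum|c_j|\le4$, $\sum jc_j^2\le2$ and $\sum j|c_j|\le\frac5{2(1-|a|)}$. By the first two bounds and Cauchy--Schwarz, the right side is at most $2(m+1)+16m$. By the first and third, it is at most $20/(1-|a|)$. Therefore
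\begin{equation}\label{eq:bias}
\|\E\hat S_m-A^m\|_2\le10\tau/T.
\end{equation}

\emph{Fluctuations.} Fix a unit vector $u$. Write $y=(u^\top x_t)_{t=1}^T$ as a linear image of a standard Gaussian vector $g$, and write $v=(u^\top d_t)_{t=1}^T=Jg$. The sequence $(c_j)$ has transfer function $(1-z^2)/(1-az)$, whose modulus on the circle is $2\sqrt{g_a}\le2$. Thus $\|J\|_2\le2$.

We have $u^\top\hat S_mu=g^\top Bg$ with $B=J^\top GJ$ and $G_{st}=\mathbf 1\{s-t\in\Lambda_m\}/(2T)$. We claim that
\begin{equation}\label{eq:B}
\|B\|_F\le2\sqrt{\tau/T},\qquad\|B\|_2\le4\tau/T.
\end{equation}
If $\tau=m+1$, this holds because each row of $G$ has at most $m+1$ nonzero entries.

Now let $\tau=(1-\rho)^{-1}$. Then $\mathrm{Cov}(y)\preceq\tau^2I$ and $\E y_t^2\le\tau$. Telescoping gives $2T(Gv)_t=y_{t^+}-y_{t-m-2}$, where $t^+$ is the largest integer at most $\min(T,t+m)$ with the parity of $t+m$. So $\|B\|_F^2\le4\E|Gv|^2\le4\tau/T$.

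For the spectral norm, replace $g$ by any unit vector. Then $|v|\le2$, $|y|\le\tau$ and $|y_t|\le\sqrt\tau$. Each of $\sum_{t\le T-m}v_ty_{t+m}$ and $\sum_tv_ty_{t-m-2}$ is at most $2\tau$ in absolute value. For $t>T-m$, the index $t^+$ is constant on each parity class and the $v_t$ telescope, so each class contributes at most $2\tau$. Thus $2T|v^\top Gv|\le8\tau$, which proves \eqref{eq:B}.

By \eqref{eq:max}, \eqref{eq:bias} and $L\ge\log2$, the error is at most $4\sqrt{\tau L/T}+23\tau L/T\le\epsilon$.

\emph{Converse.} Let $a=1-\frac1{2m}$, $\Delta=6\epsilon/m$ and $A_j=aI-\Delta e_je_j^\top$ for $j\le N$. The matrices $A_j^m$ are separated in maximum norm by at least $m\Delta/e>2\epsilon$. The Kullback--Leibler divergence of the trajectory under $A_j$ from that under $aI$ is $\frac12\Delta^2\sum_{t<T}\E x_{t,j}^2\le36\epsilon^2T/m$. Fano's inequality gives $\frac34\log N\le36\epsilon^2T/m+\log2$, and the claim follows.
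\end{proof}

\subsection{Auxiliary Lemmas}

In Lemmas~\ref{lem:weight}--\ref{lem:filter}, $1<\rho\le R$ and $h=(\rho-1/\rho)/2$. Note that $h\le R/2$ and $\rho\le e^h$.

\begin{lemma}[Optimal Weight]\label{lem:weight}
There is $c_0\in(0,1/R]$, depending only on $R$, and a weight $W$ on $[0,\pi]$ with the following properties. Its supremum norm and total variation are at most $C$, and it vanishes where $\sin\theta<c_0h$. The function $F_W$ is odd, and
\[
-2h\le F_W(a)-a\le2h\qquad(0\le a\le\rho).
\]
The left inequality is strict unless $a=\rho$, and the right one is strict unless $a=1/\rho$.
\end{lemma}

\begin{proof}
\emph{Step 1: change of variables.} Take $W(\theta)=\sgn(\cos\theta)\,\omega(\sin\theta)$, so that $F_W$ is odd. For $a>0$, put
\[
s=\tfrac12|a-1/a|,\qquad b(s)=\sqrt{1+s^2}-s=\min(a,1/a).
\]
Pairing $\theta$ with $\pi-\theta$ in \eqref{eq:F} and substituting $y=\sin\theta$ gives
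\[
aF_W(a)=\mathcal G\omega(s):=\frac1\pi\int_0^1\frac{\omega(y)\,y^2}{s^2+y^2}\,dy.
\]
Since $\int_0^1\frac{\sqrt{1-y^2}}{s^2+y^2}\,dy=\frac{\pi b(s)}{2s}$, the choice $\omega(y)=4\sqrt{1-y^2}$ gives $b(s)^2$. We will use
\[
\omega(y)=4\sqrt{1-y^2}\,\mathbf 1\{y\ge c_0h\}+\tfrac2\rho\,\psi(y/h),\qquad\psi\in C_c^\infty(0,1/R).
\]
With $w=s/h$, this gives
\begin{equation}\label{eq:aF}
aF_W(a)=b(s)^2+\frac{2h}\rho\,\phi(w),\qquad\phi=\mathcal G\psi-E,\qquad E(w)=\frac{2\rho}\pi\int_0^{c_0}\frac{\sqrt{1-h^2u^2}\,u^2}{w^2+u^2}\,du.
\end{equation}

Let $\Gamma(w)=\rho\,b(hw)$, and note that $\Gamma(1)=1$. It suffices to arrange that
\begin{equation}\label{eq:phi}
\phi(1)=1,\qquad|\phi(w)|<\Gamma(w)\ \ (w\ge0,\ w\ne1),\qquad\phi(w)\ge w\ \ (0\le w\le1).
\end{equation}
Indeed, for $0<a\le1$, equation \eqref{eq:aF} reads $F_W(a)-a=2h\phi(w)/\Gamma(w)$, and $w=1$ means $a=1/\rho$. For $1<a\le\rho$, we have $w\le1$ and $b=1/a=a-2s$. Then $F_W(a)\le b^3+2hb^2<a+2h$. Using $\rho^{-2}+2h/\rho=1$, we also get
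\[
F_W(a)\ge b\Big(\rho^{-2}+\frac{2s}\rho\Big)=b-\frac{2b}\rho(h-s)\ge b-2(h-s)=a-2h,
\]
and the last inequality is strict for $a<\rho$.

\emph{Step 2: a target with slack.} The function $b(s)$ is convex and decreasing, and $sb(s)$ is increasing. Hence
\[
\Gamma(w)\ge\min(1,1/w),\qquad\Gamma(w)\ge1-\mu(w-1),\qquad\mu:=-\Gamma'(1)=\frac h{\sqrt{1+h^2}}<1.
\]
Define
\[
\chi_0=\Big(1-\frac{(w^2-1)^2}4\Big)_+^3,\qquad\chi_1=\frac{w^2-1}2\,\chi_0,\qquad\phi_*=\chi_0-\mu\chi_1,\qquad\ell=\frac{\min(1,(w-1)^2)}{1+w^2}.
\]
Then $\phi_*(1)=1$ and $\phi_*'(1)=-\mu$. On the support of $\chi_0$ we have $0\le1-\mu(w^2-1)/2\le\Gamma$. Therefore $\Gamma-|\phi_*|\ge(1-\chi_0)\Gamma\ge\ell/4$ everywhere. On $[0,1]$, the bound $(1-w)(1+w)^2\le32/27$ gives
\[
\phi_*\ge\chi_0\ge1-\tfrac34(1-w^2)^2\ge w+\tfrac19(1-w)\ge w+\ell/9.
\]
Introduce the norm
\[
\|f\|_*=\sup_{w\ge0}(1+w^2)|f(w)|+\sup_{[1/2,2]}\big(|f'|+|f''|\big).
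\]
If $f(1)=f'(1)=0$, Taylor's theorem shows that $|f|\le4\|f\|_*\ell$. So \eqref{eq:phi} holds as soon as
\begin{equation}\label{eq:close}
\phi(1)=1,\qquad\phi'(1)=-\mu,\qquad\|\phi-\phi_*\|_*\le1/40.
\end{equation}

\emph{Step 3: approximation.} Let $\mathcal V=\{\mathcal G\psi:\psi\in C_c^\infty(0,1/R)\}$. The map $u\mapsto(w^2+u^2)^{-1}$ is smooth in the norm $\|\cdot\|_*$ for $u>0$. Approximate identities show that the closure of $\mathcal V$ contains these functions for $0<u<1/R$. Difference quotients in $u^2$ then show that it contains every positive power of $t=(w^2+u_0^2)^{-1}$, where $u_0=1/(2R)$. Each $\chi_i/t$ is a $C^2$ function of $t\in[0,u_0^{-2}]$. By polynomial approximation in $C^2$, both $\chi_i$ lie in the closure of $\mathcal V$.

We can thus choose $\phi_i=\mathcal G\psi_i$, $i=0,1$, with $\|\phi_i-\chi_i\|_*\le1/120$ and with the same value and derivative as $\chi_i$ at $w=1$. These pairs are $(1,0)$ and $(0,1)$, so they can be matched exactly by applying a $2\times2$ matrix near the identity to sufficiently good approximants. The functions $\psi_i$ depend only on $R$.

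The formula for $E$ gives $\|E\|_*\le Cc_0$. Set $\psi=(1+E(1))\psi_0+(E'(1)-\mu)\psi_1$. Then $\phi(1)=1$, $\phi'(1)=-\mu$ and $\|\phi-\phi_*\|_*\le1/60+Cc_0$. Choose $c_0$ to the left of the supports of $\psi_0,\psi_1$ and small enough for \eqref{eq:close}. The supremum norm and variation of $W$ are bounded uniformly in $h$, because dilation preserves both.
\end{proof}

\begin{lemma}[Peak Polynomial]\label{lem:peak}
Let $\theta\in(0,\pi)$ satisfy $\sin\theta\ge c_0h$. There is a polynomial $q$ of degree at most $C/h$ such that $q(e^{i\theta})=1$, $|q|\le1$ on the unit circle, and $|q|\le e^{-c}$ on $[-\rho,\rho]$.
\end{lemma}

\begin{proof}
Let $\theta'=\min(\theta,\pi-\theta)$ and $\nu=\lceil\pi/(3\theta')\rceil\le C/h$. Then $\nu\theta'\in[\pi/3,2\pi/3]$, so $|\cos\nu\theta|\le1/2$. Also $\rho^\nu\le e^{\nu h}\le R_1$ for some $R_1\ge1$ depending only on $R$. Put
\[
M=R_1^2+3R_1,\qquad\lambda=\frac{4M\cos\nu\theta}{M-1},\qquad q_0(z)=M+\lambda z-z^2.
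\]
Since $M\ge4$, we have $|\lambda|\le8/3$. Thus $0\le q_0\le M+\lambda^2/4\le M+2$ on $[-R_1,R_1]$. On the circle,
\[
|q_0(e^{i\varphi})|^2=\lambda^2+(M+1)^2+2\lambda(M-1)\cos\varphi-4M\cos^2\varphi.
\]
This is largest at $\varphi=\nu\theta$, where it equals $(M+1)^2(M+\lambda^2/4)/M$. Hence $q(z)=q_0(z^\nu)/q_0(e^{i\nu\theta})$ has modulus at most one on the circle, and $|q|^2\le M(M+2)/(M+1)^2<1$ on $[-\rho,\rho]$.
\end{proof}

Write $D_aP(z)=(P(z)-P(a))/(z-a)$. On the mode $a$, the coefficient of $\xi_u$ in $x[P]$ is the coefficient of $z^u$ in $D_aP$, as one checks for $P=z^t$. Consequently, on that mode,
\begin{equation}\label{eq:iso}
\E|x[P]|^2=\|D_aP\|^2.
\end{equation}

\begin{lemma}[Filter Bank]\label{lem:filter}
Suppose $T\ge T_0(R)$ and $h\ge T^{-1/2}$. There is an integer $k\in[cT,T]$, and a polynomial $P_j$ of degree at most $T$ for each $\theta_j=\pi j/k\in(0,\pi)$ with $\sin\theta_j\ge c_0h$, such that the following hold for all $a\in[-\rho,\rho]$.
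\begin{enumerate}
\item[(a)] $|D_aP_j(e^{i\theta})|\le C\sqrt k\,(1+k|\theta-\theta_j|)^{-2}$, with distances taken modulo $2\pi$.
\item[(b)] $\|\sum_j\beta_jD_aP_j\|^2\le C\sum_j|\beta_j|^2$ for all complex $\beta_j$.
\item[(c)] If $W$ vanishes where $\sin\theta<c_0h$, then
\[
\Big|\frac1k\sum_jW(\theta_j)\|D_aP_j\|^2-F_W(a)\Big|\le\frac Ck\big(\sup|W|+\mathrm{TV}(W)\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q_j$ and $c$ be given by Lemma~\ref{lem:peak} at $\theta_j$, and set
\[
\tilde p_j(z)=q_j(z)^{\lceil3kh/c\rceil}\Big(\frac1k\sum_{l=0}^{k-1}z^le^{-il\theta_j}\Big)^2,\qquad p_j=\frac{\tilde p_j}{\|\tilde p_j\|},\qquad P_j=\frac{z^2-1}2\,p_j.
\]
Whenever $kh\ge1$, we have $\deg P_j\le C_1k$ for a constant $C_1\ge1$. Take $k=\lfloor T/C_1\rfloor$. For large $T_0$, this gives $kh\ge\sqrt T/(2C_1)\ge1$.

On the circle, $|\tilde p_j|\le1$, with equality at $e^{i\theta_j}$. Bernstein's inequality for the derivative shows that $|\tilde p_j|\ge1/2$ on an arc of length $1/(C_1k)$. So $\|\tilde p_j\|^{-1}\le C\sqrt k$, and therefore
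\begin{equation}\label{eq:p}
|p_j(e^{i\theta})|\le\frac{C\sqrt k}{(1+k|\theta-\theta_j|)^2},\qquad|p_j(a)|\le C\sqrt k\,e^{-3kh}\rho^{2k}\le C\sqrt k\,e^{-kh}\le\frac C{k^2}.
\end{equation}
For $z=e^{i\theta}$ we have $|z-a|\ge|1-|a||$, so $|P_j(a)|/|z-a|\le R|p_j(a)|$. It follows that
\begin{equation}\label{eq:D}
D_aP_j(z)=\frac{z^2-1}{2(z-a)}\,p_j(z)+\mathcal O(k^{-2}),\qquad\Big|\frac{z^2-1}{2(z-a)}\Big|^2=g_a(\theta)\le1.
\end{equation}
This proves (a).

By (a), $\sum_j|D_aP_j|\le C\sqrt k$ pointwise, and $\int|D_aP_j|\,d\theta\le C/\sqrt k$. Now (b) follows by integrating
\[
\Big|\sum_j\beta_jD_aP_j\Big|^2\le\Big(\sum_j|\beta_j|^2|D_aP_j|\Big)\Big(\sum_j|D_aP_j|\Big).
\]

For (c), extend $g_a$ continuously when $a=\pm1$. It takes values in $[0,1]$, and takes each value at most four times on the circle, since the corresponding equation is quadratic in $\cos\theta$. Its total variation is thus at most $4$, and so
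\[
\sum_j|g_a(\theta_j+\varphi)-g_a(\theta_j)|\le4(1+k|\varphi|).
\]
Together with \eqref{eq:p}, \eqref{eq:D} and $\|p_j\|=1$, this gives
\[
\sum_j\big|\|D_aP_j\|^2-g_a(\theta_j)\big|\le\frac Ck+C\int_{-\pi}^\pi\frac{k\,d\varphi}{(1+k|\varphi|)^3}\le C.
\]
Finally, the Riemann sum $k^{-1}\sum_jW(\theta_j)g_a(\theta_j)$ is within $\mathrm{TV}(Wg_a)/k$ of $F_W(a)$.
\end{proof}

\begin{lemma}[Wishart Perturbation]\label{lem:wishart}
There are absolute constants $c,C>0$ with the following property. Let $1\le T\le cn$, and let $S$ have the Wishart law $\mathcal W_T(n,I)$, with density $\pi$. Let $\Delta$ be a fixed symmetric matrix of rank at most two with $\|\Delta\|_2\le17T$. Then, with probability at least $0.99$,
\[
\pi(S+\Delta)/\pi(S)\ge e^{-C(1+T^2/n)}.
\]
\end{lemma}

\begin{proof}
On positive definite matrices, $\pi(S)\propto(\det S)^{\nu/2}e^{-\Tr S/2}$ with $\nu=n-T-1$. Write $\Delta=U\Delta_0U^\top$, where $U$ has $d\le2$ orthonormal columns. The matrix $H=(U^\top S^{-1}U)^{-1}$ has law $\mathcal W_d(n-T+d,I)$ \cite[Theorem 3.2.11]{Mui}. By Chebyshev's inequality, $\|H-\nu I\|_2\le C\sqrt n$ with probability at least $0.99$.

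On this event, if $c$ is small, $\|H^{-1}\|_2\le4/n$, and $M=H^{-1/2}\Delta_0H^{-1/2}$ satisfies $\|M\|_2\le68T/n\le1/2$. The matrices $S^{-1}\Delta$ and $M$ have the same nonzero eigenvalues, so $S+\Delta$ is positive definite. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get
\[
\log\frac{\pi(S+\Delta)}{\pi(S)}\ge\frac12\Tr\big((\nu H^{-1}-I)\Delta_0\big)-\frac\nu2\|M\|_F^2\ge-C\Big(\frac T{\sqrt n}+\frac{T^2}n\Big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
For $T<T_0(R)$, take $Q=0$ and enlarge $C$. If $h<T^{-1/2}$, increase $\rho$ until $h=T^{-1/2}$. This keeps $\rho\le2\le R$ and adds at most $2T^{-1/2}$ to the bound. We may therefore use Lemma~\ref{lem:filter}.

Let $\hat S=\hat S_W$, with $W$ from Lemma~\ref{lem:weight}. It has the required quadratic form. By \eqref{eq:iso} and Lemma~\ref{lem:filter}(c),
\[
\|\E\hat S-A\|_2\le\max_{|a|\le\rho}|F_W(a)-a|+\frac Ck\le\rho-\frac1\rho+\frac Ck.
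\]
For a unit vector $u$, let $y$ list the real and imaginary parts of the variables $u^\top x[P_j]$. Every real linear functional of $y$ has the form $\mathrm{Re}\sum_j\beta_ju^\top x[P_j]$. So \eqref{eq:iso} and Lemma~\ref{lem:filter}(b) give $\mathrm{Cov}(y)\preceq CI$.

Moreover, $u^\top\hat Su=y^\top Gy$, where $G$ is diagonal, of size at most $2k$, with entries bounded by $C/k$. Thus \eqref{eq:max} applies with $\alpha=C/\sqrt k$ and $\beta=C/k$. Since $k\ge cT$ and $T\ge L$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We hide random signs on the diagonal of $A$, and show that they cannot all be recovered even from more informative data.

\emph{Step 1: reflection.} Let $K_a\succ0$ be the $T\times T$ covariance of the mode $a$. For $|a|\ne1$, its entries are $(a^{s+t}-a^{|s-t|})/(a^2-1)$. For $a=\pm\rho$, direct substitution gives
\begin{equation}\label{eq:reflect}
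\rho^2K_a=K_{1/a}+v_av_a^\top,\qquad v_a(t)=\frac{\rho\,(a^t-a^{-t})}{\sqrt{\rho^2-1}}.
\end{equation}
When $\rho=1$, we set $v_a=0$ and treat $a$ and $1/a$ as separate labels.

\emph{Step 2: the prior.} Put
\[
n=\lfloor N/8\rfloor,\qquad w=\frac1{1+\rho^2},\qquad\kappa=c_1\min\Big\{1,\sqrt{\frac{\log N}T}\Big\},
\]
where $c_1\le1/(4+4R^2)$ will be chosen small. We set $A=0$ on $N-8n$ coordinates and ignore them. Define two types of weights, whose four values sum to one:
\[
(p_1,q_1)=(1-w+\kappa,\ 0),\qquad(p_2,q_2)=(\kappa,\ w-2\kappa).
\]

Let $D$ be diagonal, with coordinates $(\lambda,j)$ for $\lambda\in\{\pm\rho,\pm1/\rho\}$ and $j\le2n$, and with entry $\lambda$ at $(\lambda,j)$. Draw $\eta\in\{\pm1\}^n$ uniformly. For $j\le n$, say that $(\eta_j\rho,j)$ has type~1 and $(-\eta_j\rho,j)$ has type~2.

We now build an orthogonal matrix $O$. For $j\le n$ and $a=\pm\rho$, its row $j$ has entry $\sqrt{p_i}$ at $(a,j)$ and entry $\sqrt{q_i}$ at $(1/a,j)$, where $i$ is the type of $(a,j)$. The rest of that row is zero. The other $7n$ rows form a uniformly random orthonormal basis of the orthogonal complement. Then $A=ODO^\top\in\cA_\rho$, and
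\begin{equation}\label{eq:diag}
A_{jj}=\eta_j\Big(\rho(1-w)-\frac{w-2\kappa}\rho\Big)=\eta_j\Big(\rho-\frac1\rho+\frac{2\kappa}\rho\Big),\qquad j\le n.
\end{equation}

\emph{Step 3: augmented data.} The observed trajectory has the law of $OX$, where $X$ has independent rows $X_{\lambda,j}\sim\mathcal N(0,K_\lambda)$. Fix $j\le n$ and $a=\pm\rho$, and let $i$ be the type of $(a,j)$. By \eqref{eq:reflect}, we can write
\[
X_{a,j}=(Y'+\zeta v_a)/\rho,\qquad X_{1/a,j}=Y,
\]
with independent $Y,Y'\sim\mathcal N(0,K_{1/a})$ and $\zeta\sim\mathcal N(0,1)$. Let $\alpha_i=\sqrt{p_i}/\rho$, $\beta_i=\sqrt{q_i}$ and $\gamma_i=(\alpha_i^2+\beta_i^2)^{1/2}$. Define
\begin{equation}\label{eq:UVZ}
U_{a,j}=\alpha_iY'+\beta_iY,\qquad V_{a,j}=(\beta_iY'-\alpha_iY)/\gamma_i,\qquad Z_{a,j}=\alpha_i\zeta.
\end{equation}
Given $\eta$, these are independent centered Gaussians with covariances $\gamma_i^2K_{1/a}$, $K_{1/a}$ and $\alpha_i^2$. Let $H_j$ collect them for both values of $a$. The augmented data $\mathcal D$ consist of $H_1,\dots,H_n$ and the four matrices $M_\lambda=\sum_{j\le2n}X_{\lambda,j}X_{\lambda,j}^\top$.

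The trajectory can be simulated from $\mathcal D$ without knowing $\eta$. Indeed, row $j\le n$ of $OX$ is $y_j=\sum_a(U_{a,j}+Z_{a,j}v_a)$. Given everything but the random basis, the other rows form a uniformly rotated matrix with Gram matrix $\sum_\lambda M_\lambda-\sum_jy_jy_j^\top$. The law of such a matrix depends only on its Gram matrix. By \eqref{eq:diag}, it therefore suffices to show that no rule recovers $\eta$ from $\mathcal D$ with probability above $0.2$.

Inverting \eqref{eq:UVZ} expresses $X_{\lambda,j}$, for $j\le n$, as a function $X_\lambda(H_j,\eta_j)$. The density of $\mathcal D$ given $\eta$ is thus
\begin{equation}\label{eq:lik}
\prod_{j\le n}f_{\eta_j}(H_j)\ \prod_\lambda\pi_\lambda\Big(M_\lambda-\sum_{j\le n}X_\lambda(H_j,\eta_j)X_\lambda(H_j,\eta_j)^\top\Big).
\end{equation}
Here $f_{\pm1}$ are the Gaussian densities just described, and $\pi_\lambda$ is the density of $\mathcal W_T(n,K_\lambda)$. Note that $T=o(n)$. Let $\mathcal L_j$ be the factor by which \eqref{eq:lik} changes when the true sign $\eta_j$ is flipped.

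\emph{Step 4: many flips are plausible.} We have $\gamma_1^2-\gamma_2^2=2\kappa$ and $\gamma_2^2\ge w/2$. So $r=\gamma_1^2/\gamma_2^2$ satisfies $1\le r\le1+4\kappa/w\le2$.

For fixed $j$, let $\chi_1,\chi_2$ be the values of $|K_{1/a}^{-1/2}U_{a,j}|^2/\gamma_i^2$ for types $1,2$. Let $\chi_3,\chi_4$ be the two values of $|K_{1/a}^{-1/2}V_{a,j}|^2$. These are independent chi-square variables with $T$ degrees of freedom. Call $j$ \emph{good} if
\[
\chi_1\le\chi_2,\qquad\chi_1+\chi_2+\chi_3+\chi_4\le8T,\qquad|Z_{\pm\rho,j}|\le\alpha_2.
\]
By symmetry and Markov's inequality, the first two conditions hold together with probability at least $1/4$. Since $\sqrt\kappa\le\alpha_2/\alpha_1\le1$, the indices are good independently, each with probability at least $c\sqrt\kappa$.

Flipping $\eta_j$ exchanges the two types, so the normalizing constants of $f_{\pm1}$ agree. For good $j$, it follows that
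\[
\log\frac{f_{-\eta_j}(H_j)}{f_{\eta_j}(H_j)}\ge-1-\frac{\chi_1(r-1)+\chi_2(r^{-1}-1)}2\ge-1-4T(r-1)^2\ge-1-CT\kappa^2.
\]

Next consider the variables $Y,Y',\zeta$ reconstructed from a good $H_j$ under either sign. They satisfy $|K_{1/a}^{-1/2}Y|^2+|K_{1/a}^{-1/2}Y'|^2\le16T$ and $|\zeta|\le1$. By \eqref{eq:reflect},
\[
|K_a^{-1/2}(Y'+\zeta v_a)/\rho|^2\le|K_{1/a}^{-1/2}Y'|^2+\zeta^2.
\]
Hence $|K_\lambda^{-1/2}X_\lambda(H_j,\pm1)|^2\le17T$ for all four $\lambda$. After whitening, the flip therefore changes the argument of $\pi_\lambda$ by a matrix of rank at most two and norm at most $17T$.

Given $\eta$ and all the $H_j$, the unperturbed argument has density $\pi_\lambda$. So Lemma~\ref{lem:wishart} shows that each good $j$ satisfies
\begin{equation}\label{eq:LR}
\mathcal L_j\ge e^{-C(1+T\kappa^2+T^2/n)}\ge cN^{-1/2}
\end{equation}
with conditional probability at least $0.96$. The second inequality holds once $c_1$ and the constant in $T\le c\sqrt{N\log N}$ are small enough.

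\emph{Step 5: the posterior.} By Markov's inequality, \eqref{eq:LR} holds for at least half of the good indices with probability at least $0.92$. Since $\kappa\ge c_1N^{-1/2}$, there are at least $cN^{3/4}$ good indices with probability $1-o(1)$. For large $N$, we thus have $\sum_j\mathcal L_j\ge9$ with probability at least $0.9$.

On this event, the true $\eta$ has posterior probability at most $(1+\sum_j\mathcal L_j)^{-1}\le0.1$. For any rule, the probability of outputting a vector that is correct and has posterior probability at most $0.1$ is at most $0.1$. So every rule succeeds with probability at most $0.2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cross}}

\begin{proof}
Take $R=\max(2,\rho)$, and use only the first $T=\lceil C_\rho\sqrt{N\log N}\rceil$ observations. For large $N$, Lemma~\ref{lem:filter} applies, $k\le N$ and $k/\log N\to\infty$.

\emph{Reducing the bias.} Let $W_1=\mathbf 1_{[\pi/6,\pi/4]}-\mathbf 1_{[3\pi/4,5\pi/6]}$ and $W_2=\mathbf 1_{[\pi/3,2\pi/3]}$. Both are admissible in Lemma~\ref{lem:filter}(c), since $c_0h\le1/2$. Write $F_i=F_{W_i}$ and $S_i=\hat S_{W_i}$. Then $F_1$ is odd and positive on $(0,\infty)$, while $F_2$ is even and positive, with $F_2(1/\rho)=\rho^2F_2(\rho)$.

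The function $H(a)=F_1(a)\,(\rho F_2(\rho)-F_2(a))$ is therefore continuous and odd, and $H(1/\rho)<0<H(\rho)$. Let $W$ be as in Lemma~\ref{lem:weight}. The strict inequalities there and compactness give $t>0$ such that
\[
\epsilon':=\max_{|a|\le\rho}|F_W(a)+tH(a)-a|<2h.
\]
Set $\epsilon_\rho=(\epsilon'+2h)/2$ and $\hat A=\hat S_W+t\,(\rho F_2(\rho)S_1-S_1S_2)$. By the proof of Theorem~\ref{thm:upper}, $\hat S_W$ and $S_1$ are within $o(1)$ of $F_W(A)$ and $F_1(A)$ in maximum norm, with probability $1-o(1)$. It remains to treat the product.

\emph{Making the factors independent.} Write $S_i=Y_iG_iY_i^\top$. The columns of $Y_i$ are the real and imaginary parts of those $x[P_j]$ with $W_i(\theta_j)\ne0$, and $G_i$ is diagonal with entries $\pm1/k$.

Let $\Omega_1=\{\theta:|\cos\theta|>0.6\}$, and let $\Omega_2$ be its complement. Extend the noise to all integer times. Define $Y_i'$ like $Y_i$, except that on each mode $a$ the noise is paired with the Fourier coefficients of $\mathbf 1_{\Omega_i}D_aP_j$ instead of those of $D_aP_j$. The sets $\Omega_i$ are disjoint and invariant under $\theta\mapsto-\theta$. So the jointly Gaussian matrices $Y_1',Y_2'$ are uncorrelated, and hence independent. Put $S_i'=Y_i'G_iY_i'^\top$.

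By Lemma~\ref{lem:filter}(a), each discarded function has squared norm $\mathcal O(k^{-3})$. Hence $\|\E S_i'-F_i(A)\|_2\le C/k$. Together with Lemma~\ref{lem:filter}(b), it also follows that each $M\in\{Y_i,\,Y_i',\,k(Y_i-Y_i')\}$ has, in the eigenbasis of $A$, independent Gaussian rows with covariance at most $CI$.

A net argument and \eqref{eq:quad} now give $\|M\|_2\le C\sqrt N$ and $\max_l|M^\top e_l|\le C\sqrt k$ with probability $1-o(1)$. On this event, every column of $S_i$, $S_i'$ and $k(S_i-S_i')$ has length at most $C\sqrt{N/k}$. These matrices are symmetric, so
\[
\|S_1S_2-S_1'S_2'\|_{\max}\le CN/k^2.
\]

\emph{Concentration of the product.} For fixed vectors $u,v$, inequality \eqref{eq:quad} and polarization give
\[
|u^\top(S_i'-\E S_i')v|\le C|u||v|\sqrt{\log N/k}
\]
with probability at least $1-N^{-3}$. Apply this to each entry of
\[
S_1'S_2'-\E S_1'\,\E S_2'=(S_1'-\E S_1')S_2'+(\E S_1')(S_2'-\E S_2'),
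\]
conditioning on $S_2'$ in the first term. With probability $1-o(1)$, we conclude that
\[
\|S_1S_2-F_1(A)F_2(A)\|_{\max}\le\frac{C\sqrt{N\log N}}k+o(1)\le\frac C{C_\rho}+o(1).
\]
A large enough $C_\rho$ gives $\|\hat A-A\|_{\max}\le\epsilon_\rho$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
For the first claim, restrict the union bound in \eqref{eq:max} to the observed coordinates.

For the second, let $M_m=(A^m)_{oo}$. Apply \eqref{eq:quad} and \eqref{eq:B} on a $1/4$-net of the observed unit sphere with at most $9^{n_o}$ points, taking $y=n_o\log9+\log(8/\delta)$. Together with \eqref{eq:bias}, this shows that for $T\ge y$, with probability at least $1-\delta$,
\[
\|(\hat S_m)_{oo}-\sigma^2M_m\|_2\le C\sigma^2\sqrt{y/T},\qquad m=0,1,2,3.
\]
As in \cite{VLV}, estimate $\sigma^2$ by $\Tr(\hat S_0)_{oo}/n_o$, normalize, and substitute into
\[
A_{oo}=M_1,\qquad A_{oh}A_{ho}=M_2-M_1^2,\qquad A_{oh}A_{hh}A_{ho}=M_3-M_1M_2-M_2M_1+M_1^3.
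\]
On bounded sets, these expressions are Lipschitz in spectral norm with dimension-free constants. Since $\|M_m\|_2\le1$, it suffices to take $T\ge Cy/\epsilon^2$.
\end{proof}

\section{Conclusion}

Entrywise learning of symmetric dynamics from $\mathcal O(\log N)$ observations needs no stability margin. Beyond marginal stability, it remains possible precisely for errors above $\rho-1/\rho$. The obstruction is that a short trajectory confuses an eigenvalue with its reciprocal.

The estimator for explosive systems takes the bound $\rho$ as an input. We have not optimized its constants or tested it numerically. For errors below $\epsilon_\rho$, Theorem~\ref{thm:lower} still requires order $\sqrt{N\log N}$ observations, but we do not determine the exact sample complexity there.

\end{document}
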